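# Robust Nash Equilibria from Fewer Trajectories than Joint Actions: Collision Estimators and the Exact Minimax Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study offline learning in robust Markov games with $K$ joint actions, under the robust unilateral coverage condition of Blanchet, Lu, Zhang and Zhong (2023). Their guarantee becomes informative only after $K$ trajectories, and $K$ is exponential in the number of players. We determine what can be learned from $K^\alpha$ trajectories with $\alpha<1$. The answer is governed by $E_k$, the error of the best degree-$k$ polynomial approximation to the robust backup, viewed as a function of the nominal transition row.

For every continuous rectangular robust set, double pessimism with a new model estimation step reaches gap $O(H^2E_k)$ from about $K^{1-1/k}$ trajectories. For horizon two and $1-\frac1k<\alpha<1-\frac1{k+1}$, the minimax gap converges to exactly $\min\{4E_k,2E_0\}$, so it is a staircase in $\alpha$. For total variation balls and every horizon, the sample complexity is $K^{1-(c+o(1))\epsilon}$, where $c$ is explicit in terms of Bernstein's constant. For KL balls it is $K^{1-\exp(-\Theta(1/\epsilon))}$. Polynomial sample complexity is possible if and only if the robust backup is affine.

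## 1 Introduction

In a robust Markov game (RMG), each player evaluates a policy by its worst return over a set of transition kernels around a nominal one. The offline problem is to find a robust Nash equilibrium (RNE) from trajectories logged in the nominal environment.

Blanchet et al. (2023) introduced *robust unilateral coverage* for this problem. It asks the data to cover one RNE and its single-player deviations, under all perturbed kernels. For total variation (TV) balls, their doubly pessimistic algorithm $\mathtt{P}^2\mathtt{M}^2\mathtt{PO}$ has gap $\tilde O(H^2\sqrt{CS^2K/n})$. Here $C$ is the coverage coefficient, $S$ the number of states, $K$ the number of joint actions, and $n$ the number of trajectories.

With many players one expects $n\ll K$, and this bound says nothing. Yet $C$ can be small in this regime, because a mixed equilibrium is covered by a behavior policy that mixes similarly. Without robustness, importance sampling would then evaluate every deviation. With robustness, one must average a nonlinear function of transition rows, almost all of which are seen once or never. This raises two questions.

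> **Q1:** *Is robust unilateral coverage of any use when almost every joint action is missing from the data?*
>
> **Q2:** *If so, what is the smallest equilibrium gap attainable from $K^\alpha$ trajectories?*

The answers come from the rare joint actions that repeat. When $n\gg K^{1-1/k}$, many joint actions occur $k$ times, and these give unbiased estimates of averages of degree-$k$ polynomials of the rows. We show that, in the worst case, the data offer nothing more until $(k+1)$-fold repetitions appear.

### 1.1 Our Contributions

- **A sublinear algorithm.** We give $\mathtt{P}^2\mathtt{M}^2\mathtt{PO}$ a confidence region built from $k$-fold collisions. Its gap is at most $4DE_k+\epsilon$ after $2^{O(k)}\,\mathrm{poly}\cdot K^{1-1/k}$ trajectories, where $D\le H(H-1)/2$ (Theorem 3.1). Thus every fixed accuracy can be reached with a power saving in $K$.

- **The exact minimax gap.** For $H=2$ we compute the limiting minimax gap for every continuous rectangular robust set (Theorem 3.2). Both the exponent $1-1/k$ and the constant $4$ are optimal. For every horizon, we characterize the robust sets that allow polynomial sample complexity (Corollary 3.4).

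- **Exponents for standard robust sets.** For TV balls we find the exact leading constant in the exponent, for every horizon and radius (Theorem 4.2). For KL balls, the saving in the exponent is exponentially small in $1/\epsilon$ (Theorem 4.3).

### 1.2 Related Works

**Robust Markov games.** Our model, coverage condition and policy optimization step are those of Blanchet et al. (2023). For TV balls, Li et al. (2025) obtain an offline sample complexity whose leading term scales with $\sum_i|\mathcal A^i|$, through an analysis with an accuracy-independent burn-in. Our hard instances have pointwise density ratios at most $\log^2K$. They therefore show that any guarantee of this form needs a burn-in of $K^{1-o(1)}$ in the worst case.

With a simulator, Shi et al. (2024) give a bound linear in $K$. For coarse correlated equilibria (CCE), Jiao and Li (2024) remove $K$ for contamination sets, and Wang (2026) removes it for TV balls. Wang observes that one successor cannot give an unbiased TV backup, and queries each chosen row repeatedly. An offline learner cannot do this.

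| | Data, solution | Robust set | Dependence on actions |
|---|---|---|---|
| Blanchet et al. (2023) | offline, Nash | TV, KL | $K$ |
| Li et al. (2025) | offline, Nash | TV | sum of action counts, after a burn-in |
| Wang (2026) | simulator, CCE | TV | largest action count |
| This work | offline, Nash | any continuous | $K^{1-1/k}$, upper and lower bounds |

**Non-robust offline games.** Unilateral coverage is due to Cui and Du (2022a) and Zhong et al. (2022). We borrow from Cui and Du (2022b) the idea of building confidence intervals for whole strategies. They and Zhang et al. (2023) also minimize a surrogate gap.

**Estimation of nonlinear functionals.** Pairing polynomial approximation with moment-matching priors is a standard method (Lepski et al., 1999; Cai and Low, 2011; Jiao et al., 2015; Wu and Yang, 2016). Tian et al. (2017) and Vinayak et al. (2019) learn populations of Bernoulli parameters from $k$ samples each. Collision thresholds of order $K^{1-1/k}$ appear in Raskhodnikova et al. (2009) and Acharya et al. (2017). Ma et al. (2022) use polynomial approximation in off-policy evaluation, where the difficulty is an unknown behavior policy. Our lower bounds hold for a known one. They also require a new game construction, since hardness of evaluating a policy does not imply hardness of finding some equilibrium.

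### 1.3 Notations

We write $\Delta(\mathcal S)$ for the simplex, $\mathbf e_s$ for the point mass at $s$, and $\mathrm{sp}(V)=\max V-\min V$. A *row* is an element of $\Delta(\mathcal S)$. For distributions $\pi,\mu$, let $\chi(\pi\|\mu)=\sum_a\pi(a)^2/\mu(a)$, which is at least $1$. The notation $\mathrm{poly}$ stands for a universal polynomial. Non-integer sample sizes are rounded down.

## 2 Preliminaries on Robust Markov Games

### 2.1 Robust Sets and Their Approximation Errors

The game has $N$ players, a state space $\mathcal S$ of finite size $S\ge2$, horizon $H\ge2$ and initial state $s_1$. Let $\mathcal A=\prod_i\mathcal A^i$ and $A=\sum_i|\mathcal A^i|$. The rewards $R_h^i(s,a)\in[0,1]$ are known, and the nominal kernel $P^\star$ is unknown. Policies are Markov and are products over players.

The robust set $\Phi(P)$ consists of all $\tilde P$ with $\tilde P_h(\cdot|s,a)\in\mathcal U(P_h(\cdot|s,a))$ for every $(h,s,a)$, where the map $\mathcal U$ is known. The *robust backup* is
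$$\sigma_V(p)=\min_{\tilde p\in\mathcal U(p)}\langle\tilde p,V\rangle .$$

**Assumption 2.1 (Continuous rectangular robust set).** Each $\mathcal U(p)\subseteq\Delta(\mathcal S)$ is nonempty, compact and convex, and each $\sigma_V$ is continuous on $\Delta(\mathcal S)$.

This assumption is in force throughout. Robust values satisfy $V^{\pi,i}_{H+1,P}=0$ and the robust Bellman equation (Blanchet et al., 2023, Section 5):
$$V^{\pi,i}_{h,P}(s)=\mathbb E_{a\sim\pi_h(\cdot|s)}\Big[R^i_h(s,a)+\sigma_{V^{\pi,i}_{h+1,P}}\big(P_h(\cdot|s,a)\big)\Big].\tag{1}$$

**Definition 2.2 (Approximation error).** For $k\ge0$, let
$$E_k=\max_{V\in[0,1]^{\mathcal S}}\ \min_{\deg q\le k}\ \max_{p\in\Delta(\mathcal S)}|\sigma_V(p)-q(p)|.$$

We have $E_k\le E_0\le1/2$. Since $\sigma_V$ is 1-Lipschitz in $V$, Weierstrass's theorem applied on a finite net of vectors $V$ gives $E_k\to0$.

Let $D_h\le H-h$ be a bound on $\mathrm{sp}(V^{\pi,i}_{h+1,P})$ valid for all $\pi,i,P$, and put $D=\sum_{h=1}^{H-1}D_h$.

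### 2.2 Offline Learning and the Minimax Gap

The learner sees $n$ independent trajectories generated by $P^\star$ and an unknown product policy $\pi^{\rm b}$. Let $d^\pi_{P,h}$ be the state-action distribution at step $h$, and let $d_h^{\rm b}=d^{\pi^{\rm b}}_{P^\star,h}$. The loss is
$$\mathrm{RNEGap}(\pi)=\max_i\max_{\tilde\pi^i}\Big\{V^{(\tilde\pi^i,\pi^{-i}),i}_{1,P^\star}(s_1)-V^{\pi,i}_{1,P^\star}(s_1)\Big\}.$$
An RNE has zero gap from every initial state.

**Assumption 2.3 (Robust unilateral coverage; Blanchet et al., 2023).** There is an RNE $\pi^\star$ such that $\chi(d^\pi_{\tilde P,h}\|d_h^{\rm b})\le C$ for all $h$, all $\tilde P\in\Phi(P^\star)$, and all unilateral deviations $\pi=(\pi^i,\pi^{\star,-i})$.

Fix $(\mathcal S,H,\mathcal U)$. Let $\mathfrak G_K$ be the class of games and behavior policies that have $|\mathcal A|\le K$ and $A\le\log^2K$, and that satisfy Assumption 2.3 with $C=\log^2K$. Define
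$$\mathfrak R(n,K)=\inf_{\hat\pi}\sup_{\mathfrak G_K}\mathbb E\,\mathrm{RNEGap}(\hat\pi),\qquad n^\star(\epsilon,K)=\min\{n\ge1:\mathfrak R(n,K)\le\epsilon\}.$$
Our results are unchanged if $\log^2K$ is replaced by any larger function that is $K^{o(1)}$.

## 3 Generic Algorithm and Unified Theory

### 3.1 Algorithm: Double Pessimism with Collision Estimates

The inputs are a degree $k\ge1$, the bounds $C$ and $K$, and $\epsilon,\delta\in(0,1)$. Set
$$\theta=\frac{\epsilon}{12H^2},\qquad B=\frac{CS}{\theta^2},\qquad\gamma=\frac{\theta^2}{4AB}.$$
Let $\Pi_0$ be a minimal $\theta$-net in $\ell_1$ of the product distributions on $\mathcal A$. Let $\mathcal V_0$ be a minimal $\theta$-net of $[0,1]^{\mathcal S}$ in $\ell_\infty$.

For $V\in\mathcal V_0$, let $q_V$ be a best degree-$k$ approximation to $\sigma_V$. Let $F_V:\mathcal S^k\to\mathbb R$ be the symmetric function with $q_V(p)=\mathbb E_{y\sim p^{\otimes k}}F_V(y)$. The integers $m_0,\ell,J$ used below are given in (5), and $m=m_0+Jk\ell$.

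**Model estimation step.** For each $h<H$ and each state $s$ visited at least $m$ times at step $h$, take the first $m$ observed pairs $(a_t,y_t)$ of joint action and successor. Then proceed as follows.

1. From the first $m_0$ pairs, compute the empirical marginals $\hat\mu_i$ and their product $\hat\mu$. Define
$$G=\Big\{a:\min_i\hat\mu_i(a^i)\ge\gamma,\ \hat\mu(a)\ge\frac\gamma K\Big\},\qquad w_\pi(a)=\mathbf 1_G(a)\min\Big\{\pi(a),\frac{2B}\theta\hat\mu(a)\Big\}.$$

2. Split the other pairs into $J$ blocks, and each block into groups $I_1,\dots,I_k$ of size $\ell$. In each block compute
$$Z(\pi,V)=\frac1{\ell^k}\sum_{t_1\in I_1,\dots,t_k\in I_k}\mathbf 1\{a_{t_1}=\dots=a_{t_k}\in G\}\,\frac{w_\pi(a_{t_1})}{\hat\mu(a_{t_1})^k}\,F_V(y_{t_1},\dots,y_{t_k}).$$
Let $\hat Z(\pi,V)$ be the median over blocks.

3. Impose on $P$ the constraints
$$\Big|\sum_aw_\pi(a)\,\sigma_V(P_h(\cdot|s,a))-\hat Z(\pi,V)\Big|\le E_k+3\theta\qquad\text{for all }\pi\in\Pi_0,\ V\in\mathcal V_0.\tag{2}$$

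Let $\hat{\mathcal P}$ be the set of kernels satisfying all these constraints. A member of $\hat{\mathcal P}$ may be wrong on almost every row. The mean-square condition on model estimation in Blanchet et al. (2023) therefore does not apply, and we use only accuracy of averages over actions.

**Surrogate minimization step.** As in $\mathtt{P}^2\mathtt{M}^2\mathtt{PO}$, output a minimizer $\hat\pi$ of
$$\mathcal J(\pi)=\max_i\Big\{\sup_{P\in\hat{\mathcal P}}\max_{\tilde\pi^i}V^{(\tilde\pi^i,\pi^{-i}),i}_{1,P}(s_1)-\inf_{P\in\hat{\mathcal P}}V^{\pi,i}_{1,P}(s_1)\Big\}.$$
If $\hat{\mathcal P}$ is empty, output any policy.

### 3.2 Upper and Lower Bounds

**Theorem 3.1 (Sublinear sample complexity).** Suppose that Assumption 2.3 holds, $|\mathcal A|\le K$, and
$$n\ge2^{O(k)}\,\mathrm{poly}\big(S,A,H,C,1/\epsilon,\log(1/\delta)\big)\cdot K^{1-1/k}.$$
Then $\mathrm{RNEGap}(\hat\pi)\le4DE_k+\epsilon$ with probability at least $1-\delta$.

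*Proof.* Given in Appendix A. ∎

The same proof covers a known correlated Markov behavior policy $\mu$, on taking $\hat\mu=\mu$ and $G=\{\mu\ge\gamma/K\}$.

**Theorem 3.2 (The minimax gap).** Fix $(\mathcal S,H,\mathcal U)$ and $k\ge1$.

(i) If $\alpha<1-\frac1{k+1}$, then $\liminf_{K\to\infty}\mathfrak R(K^\alpha,K)\ge\min\{4E_k,2E_0\}$. This holds even if the learner knows $\pi^{\rm b}$.

(ii) If $\alpha>1-\frac1k$, then $\limsup_{K\to\infty}\mathfrak R(K^\alpha,K)\le4DE_k$.

(iii) If $H=2$ and $1-\frac1k<\alpha<1-\frac1{k+1}$, then
$$\lim_{K\to\infty}\mathfrak R(K^\alpha,K)=\min\{4E_k,\,2E_0\}.$$

*Proof.* Given in Appendices B and C. ∎

When $H=2$, the gap $2E_0$ can be attained without data. Between consecutive thresholds, multiplying the sample size by a power of $K$ gains nothing in the limit.

**Corollary 3.3 (Exact exponent).** Let $H=2$ and $0<\epsilon<2E_0$, with $\epsilon\notin\{4E_j\}_{j\ge1}$. If $k$ is the least integer with $4E_k<\epsilon$, then $n^\star(\epsilon,K)=K^{1-1/k+o(1)}$.

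*Proof.* Apply Theorem 3.2(iii) just above $\alpha=1-1/k$ and, if $k\ge2$, just below it. Then use that $\mathfrak R$ is nonincreasing in $n$. ∎

**Corollary 3.4 (When polynomially many trajectories suffice).** Fix any $H\ge2$. Suppose that
$$\mathcal U(p)=\sum_sp(s)\,\mathcal U(\mathbf e_s)\quad\text{for all }p,\tag{3}$$
where the sum is a Minkowski sum. Then $\mathrm{poly}(S,A,H,C,1/\epsilon,\log(1/\delta))$ trajectories suffice for gap $\epsilon$. If (3) fails, then $n^\star(\epsilon,K)\ge K^{1/2-o(1)}$ for every sufficiently small $\epsilon$.

*Proof.* Compact convex sets are determined by their support functions. So (3) holds exactly when every $\sigma_V$ is affine, that is, when $E_1=0$. Apply Theorems 3.1 and 3.2(i) with $k=1$. ∎

## 4 Examples of Robust Sets

### 4.1 Polynomial Backups

Condition (3) describes an adversary who sees the nominal successor and then perturbs it. Non-robust games and contamination sets are of this type.

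Now let the adversary choose the worst of $d$ independent nominal successors. Then $\sigma_V(p)=\mathbb E_{y\sim p^{\otimes d}}\min_jV(y_j)$, which equals $p(T)^d$ for $V=\mathbf 1_T$. Hence $E_d=0<E_{d-1}$, and $n^\star(\epsilon,K)=K^{1-1/d+o(1)}$ for every horizon and all small $\epsilon$. Every threshold in Theorem 3.2 is thus the exact exponent of some robust set.

### 4.2 Total Variation Balls

Let $\mathcal U(p)=\{\tilde p:\frac12\|\tilde p-p\|_1\le\rho\}$ with $0<\rho<1$. We use a theorem of Bernstein (1914, 1938): for $|c|<1$, the error of the best degree-$k$ uniform approximation to $|x-c|$ on $[-1,1]$ is $(\beta+o(1))\sqrt{1-c^2}/k$. Here $\beta=0.28016\ldots$ (Varga and Carpenter, 1985).

**Proposition 4.1 (TV approximation error).** Assumption 2.1 holds, and $E_k$ is the error of the best degree-$k$ approximation to $(x-\rho)_+$ on $[0,1]$. In particular,
$$E_k=(\beta+o(1))\frac{\sqrt{\rho(1-\rho)}}{2k}.\tag{4}$$
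One may take $D=D_\rho:=\big(H\rho-1+(1-\rho)^H\big)/\rho^2$.

*Proof.* Given in Appendix D.1. ∎

For example, let $H=2$ and $\rho=1/2$. For $\alpha<1/2$ the limiting gap is $1/2$, the same as with no data. For $1/2<\alpha<3/4$ it is $1/8$.

**Theorem 4.2 (Exact constant for every horizon).** Fix $S,H\ge2$ and $0<\rho<1$. As $\alpha\uparrow1$, both $\liminf_K\mathfrak R(K^\alpha,K)$ and $\limsup_K\mathfrak R(K^\alpha,K)$ equal
$$(2\beta+o(1))\sqrt{\rho(1-\rho)}\,D_\rho\,(1-\alpha).$$
Equivalently, as $\epsilon\downarrow0$, the lower and upper limits in $K$ of $\log n^\star(\epsilon,K)/\log K$ both equal
$$1-\frac{(1+o(1))\,\epsilon}{2\beta\sqrt{\rho(1-\rho)}\,D_\rho}.$$

*Proof.* Given in Appendix D.2. ∎

### 4.3 KL Balls

**Theorem 4.3 (KL exponent).** Fix $S,H\ge2$ and $\rho>0$, and let $\mathcal U(p)=\{\tilde p:D_{\rm KL}(\tilde p\|p)\le\rho\}$. Then Assumption 2.1 holds and $E_k=\Theta(1/\log k)$. As $\epsilon\downarrow0$, the lower and upper limits in $K$ of $\log n^\star(\epsilon,K)/\log K$ are both $1-\exp(-\Theta(1/\epsilon))$.

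*Proof.* Given in Appendix D.3. ∎

This result needs no lower bound on transition probabilities or on the KL dual variable.

## 5 Discussions

Our results are statistical, and we make no claim that the algorithm is computationally efficient. They do not determine the $K^{o(1)}$ factors, or the gap at the thresholds themselves. For $H>2$ and a general robust set, the two bounds on the gap differ by a factor $O(H^2)$. Theorem 4.2 closes this difference, to first order, only for TV balls. The upper bound does not cover behavior policies that are both unknown and correlated.

## Appendix A. Proof of the Upper Bound (Theorem 3.1)

Put $\kappa=2\cdot6^k$ and $\delta'=\delta/(3SH)$. The remaining parameters are
$$\begin{gathered}m_0=\Big\lceil2\Big(\frac{kN}{\gamma\theta}\Big)^2\log\frac{2A}{\delta'}\Big\rceil,\qquad J=2\Big\lceil4\log\frac{|\Pi_0||\mathcal V_0|}{\delta'}\Big\rceil+1,\\ \ell=\Big\lceil\max\Big\{\frac2\gamma,\frac{2^{k+7}k\kappa^2B}{\theta^3}\Big\}K^{1-1/k}\Big\rceil.\end{gathered}\tag{5}$$
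We prove the theorem for $n\ge B(2m+8\log(1/\delta'))$. This has the stated form, because $N\le A$, $|\Pi_0|\le(3N/\theta)^A$ and $|\mathcal V_0|\le(3/\theta)^S$.

### A.1 Estimation at One State

Fix $(h,s)$, and write $\mu=\pi_h^{\rm b}(\cdot|s)$ and $p_a^\star=P_h^\star(\cdot|s,a)$. Condition on the step-$h$ states of all trajectories, and suppose $s$ occurs at least $m$ times. The pairs $(a_t,y_t)$ are then independent, with $a_t\sim\mu$ and $y_t\sim p^\star_{a_t}$.

**Lemma A.1.** With probability at least $1-2\delta'$, the rows $(p_a^\star)$ satisfy (2), and all rows $(p_a)$ satisfying (2) obey
$$\Big|\sum_a\pi(a)\big(\sigma_V(p_a)-\sigma_V(p^\star_a)\big)\Big|\le(2E_k+11\theta)\,\mathrm{sp}(V)$$
for every $V\in\mathbb R^{\mathcal S}$ and every product distribution $\pi$ with $\chi(\pi\|\mu)\le B$.

*Proof.* **Weights.** By Hoeffding's inequality, with probability at least $1-\delta'$, we have $\|\hat\mu_i-\mu_i\|_\infty\le\gamma\theta/(2kN)$ for all $i$. Condition on first $m_0$ pairs with this property. Whenever $\min_i\hat\mu_i(a^i)\ge\gamma$,
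$$(\mu(a)/\hat\mu(a))^j\in[1-\theta,1+\theta]\qquad\text{for }1\le j\le k.\tag{6}$$
On $G$ we therefore have $\mu\ge\gamma/(2K)$ and $w_\pi\le4B\mu/\theta$. The two ways of leaving $G$ give $\mu(G^c)\le2\gamma A+2\gamma\le\theta^2/B$.

Let $\chi(\pi\|\mu)\le B$. Cauchy–Schwarz gives $\pi(G^c)\le\theta$. On $G$, clipping occurs only where $\pi/\mu>B/\theta$, a set of $\pi$-mass at most $\theta$ by Markov's inequality. Hence
$$\|\pi-w_\pi\|_1\le2\theta.\tag{7}$$

**Size of $F_V$.** Multiply the terms of $q_V$ by powers of $\sum_sp(s)$ to obtain a homogeneous polynomial $Q$ of degree $k$. The polarization identity gives
$$F_V(y)=\frac1{k!}\sum_{I\subseteq[k]}(-1)^{k-|I|}\,Q\Big(\sum_{j\in I}\mathbf e_{y_j}\Big).$$
Since $|q_V|\le3/2$ on the simplex, $|F_V|\le\frac32(2k)^k/k!\le\kappa$.

**Mean.** We have $\mathbb EZ=\sum_{a\in G}w_\pi(a)(\mu(a)/\hat\mu(a))^kq_V(p_a^\star)$. By (6), this is within $E_k+2\theta$ of $\sum_aw_\pi(a)\sigma_V(p^\star_a)$.

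**Variance.** First replace $F_V$ by a function $F$ with $0\le F\le\kappa$. Write $Z=\sum_{a\in G}w_\pi(a)\hat\mu(a)^{-k}X_a$, where
$$X_a=\ell^{-k}\sum_{t_1,\dots,t_k}\mathbf 1\{a_{t_1}=\dots=a_{t_k}=a\}\,F(y_{t_1},\dots,y_{t_k}).$$
For $a\ne a'$, two tuples that share an index contribute zero to $\mathbb E[X_aX_{a'}]$, and disjoint tuples are independent. So $\mathrm{Cov}(X_a,X_{a'})\le0$.

At most $\binom kj\ell^{2k-j}$ pairs of tuples share exactly $j\ge1$ indices. For $a=a'$, each such pair has covariance at most $\kappa^2\mu(a)^{2k-j}$. Hence
$$\mathrm{Var}X_a\le\kappa^2\mu(a)^{2k}\Big[\Big(1+\frac1{\ell\mu(a)}\Big)^k-1\Big]\le\kappa^2\mu(a)^{2k}\frac k{\ell\mu(a)}\Big(1+\frac{2K}{\gamma\ell}\Big)^{k-1}.$$
Now use $(\mu/\hat\mu)^{2k}\le4$, $\sum_aw_\pi(a)^2/\mu(a)\le4B/\theta$ and $2K/(\gamma\ell)\le K^{1/k}$. Splitting $F_V$ into its positive and negative parts costs a further factor $4$. Thus
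$$\mathrm{Var}Z\le\frac{64Bk\kappa^2}{\theta\ell}\,2^{k-1}K^{1-1/k}\le\frac{\theta^2}4.$$

**Conclusion.** Each block is within $\theta$ of its mean with probability at least $3/4$. The median fails to be so with probability at most $e^{-J/8}$. A union bound over $\Pi_0\times\mathcal V_0$ shows that $(p^\star_a)$ satisfies (2), except with probability $\delta'$.

For the second claim, shift and rescale so that $V\in[0,1]^{\mathcal S}$. Choose net points $\pi_0,V_0$ within $\theta$ of $\pi,V$. The map $\pi\mapsto w_\pi$ is 1-Lipschitz in $\ell_1$, so (7) gives $\|\pi-w_{\pi_0}\|_1\le3\theta$. Replacing $V$ by $V_0$ costs $2\theta$, and replacing $\pi$ by $w_{\pi_0}$ costs $3\theta$. Two uses of (2) bound what remains by $2E_k+6\theta$. ∎

### A.2 From Averaged Backups to the RNE Gap

By a Chernoff bound and a union bound, the following holds with probability at least $1-\delta$. Every $(h,s)$ with $d^{\rm b}_h(s)\ge1/B$ has at least $m$ visits, and Lemma A.1 applies wherever constraints were imposed. In particular, $P^\star\in\hat{\mathcal P}$.

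Fix $P\in\hat{\mathcal P}$, a player $i$, and a unilateral deviation $\pi$ of $\pi^\star$, possibly $\pi^\star$ itself. Put $V_h=V^{\pi,i}_{h,P}$ and $W_h=|V_h-V_{h,P^\star}^{\pi,i}|$. Define
$$\mathcal E_h(s)=\Big|\mathbb E_{a\sim\pi_h(\cdot|s)}\big[\sigma_{V_{h+1}}(P_h(\cdot|s,a))-\sigma_{V_{h+1}}(P_h^\star(\cdot|s,a))\big]\Big|.$$
For any $V,V'$ we have $|\sigma_V(p)-\sigma_{V'}(p)|\le\max_{\tilde p\in\mathcal U(p)}\langle\tilde p,|V-V'|\rangle$. Choosing maximizers row by row in (1) gives a kernel $\tilde P\in\Phi(P^\star)$ with
$$W_h(s)\le\mathcal E_h(s)+\mathbb E_{a\sim\pi_h(\cdot|s)}\langle\tilde P_h(\cdot|s,a),W_{h+1}\rangle .$$
Therefore $W_1(s_1)\le\sum_{h<H}\sum_sd_h(s)\mathcal E_h(s)$, where $d_h$ is the state marginal of $d^\pi_{\tilde P,h}$.

Let $\chi_h(s)=\chi(\pi_h(\cdot|s)\|\pi^{\rm b}_h(\cdot|s))$. Call $s$ *good* at step $h$ if $\chi_h(s)\le B\,d_h^{\rm b}(s)$. A good state has $d_h^{\rm b}(s)\ge1/B$ and $\chi_h(s)\le B$, so $\mathcal E_h(s)\le D_h(2E_k+11\theta)$. At other states, $\mathcal E_h(s)\le D_h$.

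Assumption 2.3 says $\sum_sd_h(s)^2\chi_h(s)/d^{\rm b}_h(s)\le C$. By Cauchy–Schwarz, the states that are not good have total $d_h$-mass at most $\sqrt{SC/B}=\theta$. Hence $W_1(s_1)\le D(2E_k+12\theta)$.

Since $P^\star\in\hat{\mathcal P}$ and $\pi^\star$ is an RNE,
$$\mathrm{RNEGap}(\hat\pi)\le\mathcal J(\hat\pi)\le\mathcal J(\pi^\star)\le2D(2E_k+12\theta)\le4DE_k+\epsilon.\qquad∎$$

## Appendix B. A Hard Stage Game

Fix $k\ge1$, $\alpha<k/(k+1)$, $\eta\in(0,1)$ and $n=K^\alpha$. Here $o(1)$ refers to $K\to\infty$ and is uniform over learners.

### B.1 Construction

**Priors.** Suppose a continuous function $f$ on a compact set of rows has degree-$k$ approximation error $E>0$. By the Hahn–Banach and Riesz theorems, there is a signed measure of total variation $1$ that annihilates polynomials of degree at most $k$ and integrates $f$ to $E$. Doubling its positive and negative parts gives probability measures $\nu^\circ_+,\nu^\circ_-$ with equal moments up to degree $k$.

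Let $\nu_\pm$ be the mixture of $\nu_\pm^\circ$, with weight $1-\eta$, and the point mass at the uniform row, with weight $\eta$. The moments still agree, and
$$\Gamma:=\int f\,d(\nu_+-\nu_-)=2(1-\eta)E.$$
In both applications, $f$ is defined and continuous on all of $\Delta(\mathcal S)$, with values in $[0,1]$. The stage game also takes as inputs two rows $p^+,p^-$ and a bonus $\tau\in[0,1]$.

**Players.** Let $\Lambda=\log K$, and set
$$L=\lceil\Lambda/(\log\Lambda)^{1/3}\rceil,\qquad L_0=\lceil\Lambda/(\log\Lambda)^{2/3}\rceil,\qquad M=\lceil\sqrt\Lambda\rceil.$$
Then $L=o(\Lambda)$ and $L_0=o(L)$, while $L_0!\ge K^2$ for large $K$. The players and their stage rewards are as follows.

- There are $L$ *testers*, each playing *in* or *out*. A tester receives $0$ if it is in, $\tau$ if it is the only one out, and $1$ if it is out together with another tester.
- A *selector* chooses $j\in[M]$, and a *guesser* chooses $g\in[M]$. Both receive $0$.
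- There are $M$ pairs of *matchers*. Each pair plays matching pennies with rewards in $\{0,1\}$.
- There are $N_0$ *bystanders*, each with two actions and reward $0$.

Let $r$ be the number of testers who are out. Let $b\in\{0,1\}^{2M+N_0}$ list the actions of the matchers and bystanders.

**Rows.** Draw a hidden index $j^\star$ uniformly from $[M]$. For each $(j,b)$, draw rows $p^0_{j,b},p^1_{j,b}$, all independently given $j^\star$. Their laws are $(\nu_+,\nu_-)$ if $j=j^\star$, and $(\nu_-,\nu_+)$ otherwise. The transition row is
$$\begin{cases}p^0_{j,b},&r=0,\\[2pt] \frac{L_0-r}{L_0-1}\,p^1_{j,b}+\frac{r-1}{L_0-1}\,p^-,&1\le r\le L_0,\\[2pt] p^+\text{ if }g=j^\star,\text{ and }p^-\text{ otherwise},&r>L_0.\end{cases}$$

The selector names one of $M$ candidate equilibria, which the data cannot tell apart. The matchers force averaging over many rows. The guesser penalizes outputs in which many testers go out, and the bystanders make collisions rare.

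**Embedding.** Our hard games place independent copies of this stage game at $(h,s_1)$, for one or more steps $h<H$. Testers and bystanders are shared. Each copy has its own selector, guesser and matchers, whose actions have no effect elsewhere. At every other $(h,s)$, rows and rewards are nonrandom and do not depend on actions.

Take $N_0$ as large as $|\mathcal A|\le K$ permits. Then $2^{N_0}=K^{1-o(1)}$ and $A=O(\Lambda)$.

The behavior policy is uniform, except that in a stage game each tester is out with probability $1/L$. The reference policy $\pi^\star$ is uniform, except that in a stage game all testers are in and that copy's selector plays $j^\star$.

### B.2 Properties

Call a product distribution $\lambda$ of $b$ *diffuse* if $\max_b\lambda(b)\le e^{-\Lambda^{1/4}}$. The uniform distribution is diffuse for large $K$.

**Lemma B.1 (Concentration).** There is an event $\Omega$ of probability $1-o(1)$, depending only on the random game, on which
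$$\sum_b\lambda(b)\,\varphi(p^c_{j,b})=\mathbb E[\varphi(p^c_{j,b})\mid j^\star]+o(1).$$
This holds uniformly over copies, $j\in[M]$, $c\in\{0,1\}$ and diffuse $\lambda$, for $\varphi=f$ and for each coordinate function $\varphi(p)=p(s)$.

*Proof.* For fixed diffuse $\lambda$, Hoeffding's inequality bounds the probability of a deviation above $1/\Lambda$ by $2\exp(-2\Lambda^{-2}e^{\Lambda^{1/4}})$. Partition the Bernoulli parameters of $\lambda$ into $e^{O(\Lambda\log\Lambda)}$ cubes of side at most $\Lambda^{-2}$. Distributions in one cube are $O(1/\Lambda)$ apart in $\ell_1$. Take a union bound over one diffuse representative from each cube that has one. ∎

**Lemma B.2 (Coverage).** On $\Omega$ and for large $K$, the behavior policy moves from a stage game to each state with probability at least $\eta/(8S)$. Every unilateral deviation $\pi$ of $\pi^\star$ satisfies $\pi_h(a|s)\le4LM\,\pi_h^{\rm b}(a|s)$.

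*Proof.* Under the behavior policy, $\Pr(r=0)=(1-1/L)^L\ge1/4$. Given $r=0$, Lemma B.1 shows that each state has probability at least $\eta/S-o(1)$.

In the action ratio, the testers who do not deviate contribute at most $4$, and the selector at most $M$. A deviating player other than the selector contributes at most $\max\{L,M,2\}=L$. ∎

In both hard games, this will give $d^{\rm b}_h(s)\ge(\eta/8S)^H$ for all $h\ge2$ and all $s$. For every kernel $\tilde P$ and every unilateral deviation $\pi$, it then follows that
$$d^\pi_{\tilde P,h}(s,a)\le4LM(8S/\eta)^H\,d^{\rm b}_h(s,a)\le\log^2K\cdot d^{\rm b}_h(s,a)\tag{8}$$
when $K$ is large. So on $\Omega$ the game lies in $\mathfrak G_K$, provided that $\pi^\star$ is an RNE.

**Lemma B.3 (The index stays hidden).** For any learner, with probability $1-o(1)$, its output gives probability $o(1)$ to each of the events $j=j^\star$ and $g=j^\star$, in every copy.

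*Proof.* Call a dataset *exceptional* if, in some copy, a value of $b$ occurs more than $k$ times or some sample has $r>L_0$. This has probability at most
$$H\big(n^{k+1}2^{-N_0k}+n/L_0!\big)=o(1).$$

Consider the likelihood of any other dataset, with the random rows integrated out. Its only factors that could depend on a hidden index have the form $\mathbb E\,Q(p^c_{j,b})$. Here $Q$ is a product of at most $k$ affine functions determined by the dataset. Since the moments of $\nu_+$ and $\nu_-$ agree, these factors do not depend on the index.

Thus each $j^\star$ is uniform given a non-exceptional dataset. The expected mass that the output puts on it is at most $1/M+o(1)$. Markov's inequality finishes the proof. ∎

**Lemma B.4 (Three alternatives).** On $\Omega$ and the event of Lemma B.3, the output satisfies one of the following in each copy.

(a) Some matcher can increase its expected stage reward by $1-o(1)$.

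(b) $\Pr(r>L_0)=1-o(1)$.

(c) The testers' probabilities of being out sum to at most $2L_0$, and every tester satisfies
$$\phi^{\rm out}-\phi^{\rm in}=z\Gamma+o(1).$$
Here $z$ is the probability that no other tester is out. The numbers $\phi^{\rm in},\phi^{\rm out}$ are the expected values of $f$ at the transition row when this tester switches to in or out. If also $f$ is convex and $f(p^-)=0$, then $\phi^{\rm in},\phi^{\rm out}\le\int f\,d\nu_++o(1)$.

*Proof.* Suppose the law of $b$ is not diffuse. Then some pair of matchers plays one pure profile with probability at least $e^{-\Lambda^{1/4}/M}=1-o(1)$. The loser at that profile gains $1-o(1)$ by switching, which gives (a).

Suppose $\mathbb Er>2L_0$. Since $\mathrm{Var}\,r\le\mathbb Er$, Chebyshev's inequality gives $\Pr(r\le L_0)\le2/L_0$, which is (b).

Otherwise the law of $b$ is diffuse and $\mathbb Er\le2L_0$. Fix a tester. At a cost of $o(1)$, discard the events $j=j^\star$ and $g=j^\star$. If no other tester is out, switching from in to out replaces $p^0_{j,b}$ by $p^1_{j,b}$. By Lemma B.1, this raises the mean of $f$ by $\Gamma+o(1)$.

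If another tester is out, the row moves by at most $2/(L_0-1)$ in $\ell_1$. By uniform continuity, $f$ changes by $o(1)$. This proves the identity in (c).

Under the extra hypotheses, for $g\ne j^\star$ the value of $f$ at the row is $f(p^0_{j,b})$ when $r=0$, and at most $f(p^1_{j,b})$ when $r\ge1$. Lemma B.1 and $\int f\,d\nu_-\le\int f\,d\nu_+$ give the last claim. ∎

For every learner, the worst-case risk over $\mathfrak G_K$ is at least $\mathbb E[\mathbf 1_\Omega\,\mathrm{RNEGap}(\hat\pi)]$, as long as the random game lies in $\mathfrak G_K$ on $\Omega$. It therefore remains, in each application, to check membership and to bound the gap under the three alternatives.

## Appendix C. Proof of the Minimax Gap (Theorem 3.2)

**Part (i).** We may assume $E_k>0$. Choose $V\in[0,1]^{\mathcal S}$ attaining $E_k$, and let $f=\sigma_V$. Choose $V'\in[0,1]^{\mathcal S}$ and rows $p^\pm$ with $\sigma_{V'}(p^+)-\sigma_{V'}(p^-)=2E_0$. Set $\tau=(1-\eta)\Gamma$.

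Place one stage game at $(1,s_1)$, and make all other rows uniform. At step 2, each tester receives $V(s)$ and the guesser receives $V'(s)$. All other rewards outside the stage game are zero.

On $\Omega$, the policy $\pi^\star$ is an RNE for large $K$. A tester who goes out gains $\tau-\Gamma+o(1)<0$. The guesser's action is irrelevant because $r=0$. The matchers are at equilibrium, and the selector and bystanders always receive zero. Lemma B.2 and the uniform rows give (8), so the game lies in $\mathfrak G_K$.

Now apply Lemma B.4.

- In case (a), a matcher gains $1-o(1)$.
- In case (b), the guesser gains $2E_0-o(1)$ by playing $j^\star$.
- In case (c), some tester is out with probability at most $2L_0/L=o(1)$. By going out with certainty, it gains
$$z(\tau+\Gamma)+(1-z)-o(1)\ge\min\{(2-\eta)\Gamma,1\}-o(1).$$

Since $2E_0\le1$, we obtain
$$\liminf_K\mathfrak R(K^\alpha,K)\ge\min\{2(2-\eta)(1-\eta)E_k,\,2E_0\}.$$
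Let $\eta\downarrow0$. The behavior policy is nonrandom, so revealing it changes nothing.

**Part (ii).** Apply Theorem 3.1 with $\epsilon=\delta=1/\log K$. The required sample size is $K^{1-1/k+o(1)}$, and the gap never exceeds $H$.

**Part (iii).** For $H=2$ we may take $D=1$. By (i) and (ii), it remains to attain gap $2E_0$. At each $(h,s)$, play a Nash equilibrium of the known one-shot game with payoffs $R_h^i(s,\cdot)$.

No player can improve its step-2 value $V\in[0,1]^{\mathcal S}$. At step 1, a deviation cannot increase the expected immediate reward. It increases the continuation by at most $\max_p\sigma_V(p)-\min_p\sigma_V(p)\le2E_0$. ∎

## Appendix D. Proofs for the Examples

Let $T=\mathcal S\setminus\{s_1\}$. Let $p^-=\mathbf e_{s_1}$, and let $p^+$ be uniform on $T$. We identify $x\in[0,1]$ with the row $(1-x)p^-+xp^+$.

### D.1 Proof of Proposition 4.1

Every $\tilde p\in\mathcal U(p)$ satisfies $\tilde p\{V>t\}\ge(p\{V>t\}-\rho)_+$. Moving mass $\rho$ from the highest-valued states to a minimizer of $V$ gives equality for all $t\ge\min V$. This yields the tail-integral formula, also used by Wang (2026):
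$$\sigma_V(p)=\min V+\int_{\min V}^{\max V}\big(p\{V>t\}-\rho\big)_+\,dt.\tag{9}$$
In particular, $\sigma_V$ is continuous.

Substituting a polynomial for $(x-\rho)_+$ in (9) shows that $E_k$ is at most the one-dimensional approximation error. Taking $V=\mathbf 1_T$ and restricting to the segment from $p^-$ to $p^+$ gives equality. Up to an affine term, $(x-\rho)_+=\frac14|(2x-1)-(2\rho-1)|$. So Bernstein's theorem gives (4).

Finally, (1) and (9) give $\mathrm{sp}(V_h)\le1+(1-\rho)\,\mathrm{sp}(V_{h+1})$. We may therefore take $D_h=\sum_{t=0}^{H-h-1}(1-\rho)^t$, and these numbers sum to $D_\rho$. ∎

### D.2 Proof of Theorem 4.2

The upper bound follows from Theorem 3.2(ii) and Proposition 4.1. For the lower bound, errors must accumulate over all steps. This needs the extremal priors to concentrate at the kink.

**Lemma D.1 (Localization).** Let $\nu^\circ_\pm$ be the degree-$k$ priors of Appendix B for $f(x)=(x-\rho)_+$ on $[0,1]$. Then $\int f\,d\nu_+^\circ\to0$ as $k\to\infty$.

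*Proof.* Fix $v>0$ and let $j=\lceil\sqrt k\rceil$. Let $\psi_-(x),\psi_0(x),\psi_+(x)$ be the probabilities that $\mathrm{Bin}(j,x)/j$ lies below, inside and above $[\rho-v,\rho+v]$. Let $q_0$ be a best approximation to $f$ of degree $k-j$. For large $k$, the polynomial $q=\psi_0q_0+\psi_+\cdot(x-\rho)$ has degree at most $k$, and
$$f-q=\psi_0\,(f-q_0)+\psi_+\,(\rho-x)_++\psi_-\,(x-\rho)_+ .$$
By Hoeffding's inequality, the last two terms are at most $e^{-2jv^2}$. So is $\psi_0(x)$ outside $I=[\rho-2v,\rho+2v]$. By (4), $E_{k-j}/E_k\to1$ and $e^{-2jv^2}=o(E_k)$. Hence $|f-q|\le E_k\mathbf 1_I+o(E_k)$ uniformly, and
$$2E_k=\int(f-q)\,d(\nu^\circ_+-\nu^\circ_-)\le E_k\big(\nu^\circ_+(I)+\nu^\circ_-(I)\big)+o(E_k).$$
Thus $\nu_+^\circ(I)\to1$. Since $v$ was arbitrary, the claim follows. ∎

**The game.** Let $f(p)=(p(T)-\rho)_+$, which is convex with $f(p^-)=0$. Use the priors of Lemma D.1 with $\eta=1/k$, and put $\phi=\int f\,d\nu_+$. Both $\phi$ and $\Gamma$ tend to zero with $k$. Fix $k$ so large that $2H\Gamma\le1$ and $H\phi\le(1-\rho)/2$. Define
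$$\bar u_h=\sum_{t=0}^{H-h}(1-\rho-\phi)^t,\qquad\tau_h=(1-\eta)\Gamma\,\bar u_{h+1}.$$

For each $h<H$, place a stage game with bonus $\tau_h$ at $(h,s_1)$. States in $T$ have row $p^+$. The only nonzero rewards outside the stage games are paid in $T$:

- each tester receives $1$ at every step;
- the matchers of copy $h$ receive $1$ at step $h$;
- the guesser of copy $h$ receives $1$ at step $h+1$.

**Reduction to an ordinary game.** For each player and step, the reward in $T$ is at least every reward at $s_1$. Also $f(p^+)=1-\rho=\max f$. Backward induction with (9) shows that every robust value is constant on $T$, and is at least as large there as at $s_1$.

Consequently, robust values equal the ordinary values of a two-state game. In that game, $s_1$ moves to $T$ with probability equal to $f$ of the nominal row, and $T$ stays in $T$ with probability $1-\rho$. We compute values in this game.

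If a tester is always in, the difference $u_h$ between its values at $T$ and at $s_1$ satisfies
$$u_H=1,\qquad u_h=1+(1-\rho-\phi_h^{\rm in})\,u_{h+1}.\tag{10}$$

**Membership in $\mathfrak G_K$.** On $\Omega$, the policy $\pi^\star$ has $\phi_h^{\rm in}=\phi+o(1)$, so $u_h=\bar u_h+o(1)$. The one-step advantage of going out is $\tau_h-\Gamma\bar u_{h+1}+o(1)<0$. Hence the testers are best responding.

A matcher affects nothing before its own step and receives nothing after it, so uniform play is optimal for it. The guessers' actions are irrelevant, and the other players receive zero. Thus $\pi^\star$ is an RNE. Applying Lemma B.2 along nominal paths that stay at $s_1$ gives (8).

**The learner's gap.** Suppose first that alternative (c) of Lemma B.4 fails at some step, and let $h$ be the first such step. The two-state game is at $s_1$ at step $h$ with probability at least $1-H\phi-o(1)\ge1/2-o(1)$. In case (a), a matcher gains at least $1/2-o(1)$. In case (b), the guesser gains at least $(1-\rho)/2-o(1)$.

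Suppose instead that (c) holds at every step. Some tester's probabilities of being out sum over steps to at most $2HL_0/L=o(1)$. Its value is therefore within $o(1)$ of the value of always playing in.

By (10) and $\phi_h^{\rm in}\le\phi+o(1)$, we have $\bar u_h-o(1)\le u_h\le H$. Relative to always playing in, the advantage of going out at $(h,s_1)$ is
$$z_h(\tau_h+\Gamma u_{h+1})+(1-z_h)+o(1)\ge(2-\eta)\Gamma\,\bar u_{h+1}-o(1),$$
where we used $2H\Gamma\le1$. If the tester always plays out, the game is at $s_1$ at each step with probability at least $1-H\phi-o(1)$. The performance difference identity adds up these advantages.

Combining the cases, for every $\alpha<k/(k+1)$,
$$\liminf_K\mathfrak R(K^\alpha,K)\ge\min\Big\{\frac{1-\rho}2,\ (1-H\phi)(2-\eta)\Gamma\sum_{h<H}\bar u_{h+1}\Big\}.$$
As $k\to\infty$, the right side is $(4-o(1))D_\rho E_k$. Take the least $k$ with $\alpha<k/(k+1)$, so that $k(1-\alpha)\to1$, and apply (4). The statement about $n^\star$ follows because $\mathfrak R$ is nonincreasing in $n$. ∎

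### D.3 Proof of Theorem 4.3

**Continuity and upper bound on $E_k$.** Let $p,p'$ have TV distance $\zeta\in(0,1)$, and let $(Y,Y')$ be a maximal coupling. Given $\tilde p\in\mathcal U(p)$, draw $Y$ from $\tilde p$ instead, keeping the conditional law of $Y'$.

By data processing, the new law of $Y'$ lies in $\mathcal U(p')$. Data processing also shows that the new probability $\xi$ of $Y\ne Y'$ satisfies $\xi\log(1/\zeta)-\log2\le\rho$. By symmetry, for $V\in[0,1]^{\mathcal S}$,
$$|\sigma_V(p)-\sigma_V(p')|\le\frac{\rho+\log2}{\log(1/\zeta)}.$$

Let $\hat p$ be the empirical law of $k$ samples from $p$. Then $p\mapsto\mathbb E\,\sigma_V(\hat p)$ is a polynomial of degree at most $k$, and $\mathbb E\|\hat p-p\|_1\le\sqrt{S/k}$. Splitting at distance $k^{-1/4}$ gives
$$E_k\le\frac{4(\rho+\log2)}{\log k}+\sqrt S\,k^{-1/4}.$$

**Lower bound on $E_k$.** Let $\omega(x)=1-\sigma_{\mathbf 1_T}(xp^-+(1-x)p^+)$, the largest mass the adversary can put on $s_1$. Then $\omega(0)=0$. For $x\le y\le1$, the divergence of $\mathrm{Bernoulli}(y)$ from $\mathrm{Bernoulli}(x)$ is at most $y\log(1/x)$. So $\omega(x)\ge\rho/\log(1/x)$ for small $x$.

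Some polynomial $q$ of degree at most $k$ is within $E_k$ of $\omega$ on $[0,1]$, and so $|q|\le3/2$ there. Markov's polynomial inequality on $[0,1]$, namely $\|q'\|_\infty\le2k^2\|q\|_\infty$, gives $|q'|\le3k^2$. Comparing $x=0$ with $x=k^{-3}$ yields, for large $k$,
$$2E_k\ge\frac\rho{3\log k}-\frac3k.$$

Thus $E_k=\Theta(1/\log k)$. Parts (i) and (ii) of Theorem 3.2 now give the stated exponent. ∎
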